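\documentclass[onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Proof of Exact Recovery for Group Testing with Graph Total Variation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Group testing finds $K$ infected individuals among $n$ by testing pooled samples. For populations with a known contact graph, Li, Chai, and Zhang recently introduced a decoder that penalizes graph total variation, and proved that it is exact with high probability under the Bernoulli pooling design. Their proof compares the infected set with every competing set. In this paper, we show that this comparison can be avoided. With high probability, the test outcomes alone determine the states of the infected individuals and of their neighbors, and the true signal is then optimal term by term. The resulting proof of their noiseless recovery theorem uses only Markov's inequality and union bounds over single individuals. It also gives a stronger statement: the number of tests does not depend on the regularization weight, the exponential dependence on the maximum degree disappears, and the convex relaxation is exact as well. A second short argument proves their noisy recovery theorem under weaker hypotheses.
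\end{abstract}

\begin{IEEEkeywords}
Non-adaptive group testing, graph total variation, exact recovery, definite defectives, convex relaxation.
\end{IEEEkeywords}

\section{Introduction}
When a disease is rare, testing every member of a population separately spends most tests on healthy people. Group testing, which goes back to Dorfman~\cite{dorfman}, saves tests by mixing samples into pools. In its non-adaptive form, the pools are fixed in advance, and a decoder infers the infected set from their outcomes~\cite{survey}.

Infections pass between contacts, so it is natural to give the decoder access to the contact graph. Li et al.~\cite{li} did so by adding the graph total variation to the usual sparsity objective. Their main recovery result~\cite[Theorem 2]{li} gives an explicit number of noiseless Bernoulli tests after which the true signal is, with high probability, the unique minimizer. The proof considers every way of deleting a subset $\mathcal{D}$ from the infected set and inserting a set $\mathcal{A}$ of uninfected individuals. It combines a Chernoff bound for each $\mathcal{D}$, a union bound over pairs $(\mathcal{D},\mathcal{A})$, and a case analysis of edge boundaries that limits $|\mathcal{A}|$ in terms of $|\mathcal{D}|$. We are not aware of another proof of this result.

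Our starting point is the literature on decoders that ignore the graph. Chan et al.~\cite{chan} analyzed COMP, which discards every member of a negative pool, together with a thresholded version for noisy tests. Aldridge et al.~\cite{abj} introduced the definite defectives (DD) algorithm, which declares an individual infected if it is the only undiscarded member of a positive pool. Aldridge~\cite[Theorem 9]{aldridge} observed that such a pool fixes a variable in the linear program of Malioutov and Malyutov~\cite{mm}, so that this program succeeds whenever DD does. Scarlett and Johnson~\cite{sj} analyzed noisy variants of DD by bounding the number of undiscarded individuals with Markov's inequality and then conditioning on it. Paligadu et al.~\cite[Section 6.2]{pja} used a similar truncation in tropical group testing, and Bharadwaja and Murthy~\cite{bm} gave finite-sample bounds for DD of a form close to~(\ref{eq:witness}) below.

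In this paper, we carry Aldridge's observation over to graph total variation. The success of DD is not enough here, because inserting an uninfected neighbor can lower the total variation. It becomes enough once the uninfected neighbors of the infected set are discarded. Every feasible signal then agrees with the true one at both ends of every edge that leaves the infected set, and no competing sets need to be enumerated. The probability estimates follow the DD analyses above, and we claim no new probabilistic technique. They are proved here in full.

Our contributions are the following:
\begin{itemize}
\item We give a short, self-contained proof of~\cite[Theorem 2]{li} for its entire range of parameters. The proof needs no Chernoff bound, no union bound over subsets, and no case analysis.
\item The same proof covers all regularization weights at once, applies to the convex relaxation, and removes a factor that is exponential in the maximum degree.
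\item As a complement, we give a shorter proof of the noisy guarantee~\cite[Theorem 4]{li}, again without the exponential factor.
\end{itemize}

\noindent\textit{Notations:} Logarithms are natural, and inequalities between vectors hold entrywise. We write $\|z\|_0$ for the number of non-zero entries of $z$, $M_{i,:}$ for row $i$ of a matrix $M$, and $\mathbb{I}(\cdot)$ for an indicator. Symbols follow~\cite{li} where possible.

\section{Problem Formulation}
\subsection{Network and Infection Model}
The contact graph $\mathcal{G}=(\mathcal{V},\mathcal{E})$ is undirected, with $\mathcal{V}=\{1,\ldots,n\}$ and maximum degree $d_{max}\geq 1$. We fix an infected set $\mathcal{I}\subseteq\mathcal{V}$ of size $K$, where $1\leq K<n$, and let $x\in\{0,1\}^n$ be its indicator vector. The set of uninfected vertices with an infected neighbor is denoted by $\partial\mathcal{I}$, so $|\partial\mathcal{I}|\leq Kd_{max}$.

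In~\cite{li}, the graph is connected and $\mathcal{I}$ induces at most $k$ components. We need neither assumption. Since our bounds hold for each fixed $\mathcal{I}$, they also hold for a random $K$-set drawn independently of the pools and the noise.

\subsection{Group Testing Model}
The pooling matrix $M\in\{0,1\}^{m\times n}$ has independent Bernoulli entries with parameter $p=1/(K+1)$, and pool $i$ consists of the samples $j$ with $M_{i,j}=1$. Since $(1-p)^K=(1+1/K)^{-K}$, we have
\begin{equation}\label{eq:basic}
\frac{1}{e}\leq(1-p)^K\leq\frac12,\qquad p(1-p)^{K-1}=\frac{(1-p)^K}{K}\geq\frac{1}{eK}.
\end{equation}
The noiseless outcomes are
\begin{equation}\label{eq:noiseless}
y_i=\mathbb{I}\left(M_{i,:}x\geq1\right),\quad i=1,\ldots,m.
\end{equation}
Pool $i$ is positive if $y_i=1$ and negative otherwise. The noisy outcomes are
\begin{equation}\label{eq:noisy}
\tilde y_i=y_i\oplus e_i,\quad i=1,\ldots,m,
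\end{equation}
where $\oplus$ is addition modulo two, and the $e_i$ are Bernoulli variables with parameter $\epsilon\in(0,1/2)$, independent of one another and of $M$. We put $\sigma=1-2\epsilon$.

\subsection{Problem Statement}
Given $\delta\in(0,1)$, we ask how large $m$ must be for $x$ to be the unique solution of the decoding problems of~\cite{li} with probability at least $1-\delta$. Our aim is to obtain the guarantees of~\cite{li}, including their constants, by as direct an argument as possible.

\section{Decoding with Graph Total Variation}
This section recalls the decoders and states the recovery guarantees. After each theorem, we check that it implies the corresponding result of~\cite{li}.

\subsection{Graph Total Variation Regularized Decoder}
Let $B$ be an oriented incidence matrix of $\mathcal{G}$, so that $\|Bz\|_1=\sum_{(u,v)\in\mathcal{E}}|z_u-z_v|$. For a weight $\gamma>0$, the noiseless decoder of~\cite{li} solves
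\begin{equation}\label{eq:decoder}
\begin{gathered}
\min_{z\in\{0,1\}^n}\ \gamma\|z\|_0+\|Bz\|_1\\
\mathrm{s.t.}\quad M_{i,:}z=0\ \text{ if } y_i=0,\qquad M_{i,:}z\geq1\ \text{ if } y_i=1.
\end{gathered}
\end{equation}
Its \emph{convex relaxation} minimizes $\gamma\|z\|_1+\|Bz\|_1$ over $z\in[0,1]^n$ under the same constraints. The \emph{candidate set} $\mathcal{U}$ consists of the samples that lie in no negative pool. It contains $\mathcal{I}$, and we write $\mathcal{R}=\mathcal{U}\setminus\mathcal{I}$.

For noisy outcomes, let $\tilde N_j$ count the pools that contain $j$ and have $\tilde y_i=0$, and set
\begin{equation}\label{eq:threshold}
\mathcal{U}_\epsilon=\{j\in\mathcal{V}\mid\tilde N_j<\tau\},\qquad \tau=mp\left(\epsilon+\frac{\sigma}{2e}\right).
\end{equation}
This is the threshold chosen in~\cite[Appendix B]{li}. For a second weight $\mu>0$, the noisy decoder solves
\begin{equation}\label{eq:decoder_noisy}
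\begin{gathered}
\min_{z\in\{0,1\}^n}\ \gamma\|z\|_0+\|Bz\|_1+\frac{\mu}{m}\left|\left\{i\mid\tilde y_i\neq\mathbb{I}(M_{i,:}z\geq1)\right\}\right|\\
\mathrm{s.t.}\quad z_j=0\ \text{ for } j\notin\mathcal{U}_\epsilon.
\end{gathered}
\end{equation}

\subsection{Theoretical Analysis}
\subsubsection{Exact Recovery in the Noiseless Setting}
The following is our main result.

\begin{theorem}[Noiseless Recovery]\label{thm:noiseless}
Under the model~(\ref{eq:noiseless}), let $\beta>0$ and suppose that $m\geq\max\{m_1,m_2,m_3\}$, where
\begin{equation}
\begin{aligned}
m_1&=e(K+1)\log\frac{3(n-K)}{\delta\beta K},\\
m_2&=e(K+1)\log\frac{3Kd_{max}}{\delta},\\
m_3&=e^{\beta+1}K\log\frac{3K}{\delta}.
\end{aligned}
\end{equation}
Then, with probability at least $1-\delta$, the vector $x$ is the unique minimizer of~(\ref{eq:decoder}) and of its convex relaxation, simultaneously for all $\gamma>0$.
\end{theorem}

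The proof shows that, with high probability, every vertex of $\partial\mathcal{I}$ lies in a negative pool and every vertex of $\mathcal{I}$ is the only candidate in some pool. The constraints then fix $z$ on $\mathcal{I}\cup\partial\mathcal{I}$, which settles the optimization. Appendix~\ref{app:noiseless} contains the complete argument.

\begin{remark}
Theorem~\ref{thm:noiseless} implies~\cite[Theorem 2]{li}. That theorem asserts that $x$ is the unique minimizer of~(\ref{eq:decoder}) with probability at least $1-\delta$ when $\beta\geq\lambda=1+d_{max}/\gamma$ and $m$ is at least each of
\begin{equation}\label{eq:original}
\begin{gathered}
e(K+1)\log\frac{4(n-K)}{\delta\beta K},\qquad e(K+1)\log\frac{4Kd_{max}}{\delta},\\
8eK\log\frac{4K^2}{\delta},\qquad 2e^{\beta+1}K\left(\log\frac{4K^2}{\delta}+\lambda\log(\beta K+1)\right).
\end{gathered}
\end{equation}
For the same $\beta$, the first, second, and fourth of these quantities exceed $m_1$, $m_2$, and $m_3$, respectively. The third quantity and the restriction $\beta\geq\lambda$ are not needed.
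\end{remark}

\begin{remark}
The restriction $\beta\geq\lambda$ makes the last quantity in~(\ref{eq:original}) larger than $Ke^{d_{max}/\gamma}$. In Theorem~\ref{thm:noiseless}, we may take $\beta=1$ for every graph and every $\gamma$. In particular, if $n\geq K^2d_{max}$, then $K\leq Kd_{max}\leq n/K$, and it suffices that
\begin{equation}
m\geq e^2K\log\frac{3n}{\delta K}.
\end{equation}
This is the $\mathcal{O}(K\log(n/K))$ scaling of~\cite{li}, with a constant independent of $d_{max}$ and $\gamma$. It also covers the convex relaxation, which is the problem solved in the noiseless experiments of~\cite{li}.
\end{remark}

\subsubsection{Exact Recovery in the Noisy Setting}
A separate argument handles noisy outcomes.

\begin{theorem}[Noisy Recovery]\label{thm:noisy}
Under the model~(\ref{eq:noisy}), let $\gamma>0$ and suppose that
\begin{equation}\label{eq:noisy_conditions}
\mu\geq\frac{3eK(d_{max}+\gamma)}{\sigma},\qquad m\geq\frac{8e^2K}{\sigma^2}\log\frac{n}{\log(1+\delta/3)}.
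\end{equation}
Then $x$ is the unique minimizer of~(\ref{eq:decoder_noisy}) with probability at least $1-\delta$.
\end{theorem}

With this many tests, thresholding already gives $\mathcal{U}_\epsilon=\mathcal{I}$ with high probability, as in the analysis of noisy COMP~\cite{chan}. It remains only to check that the decoder gains nothing by deleting infected vertices. Both steps are carried out in Appendix~\ref{app:noisy}.

\begin{remark}
Theorem~\ref{thm:noisy} implies~\cite[Theorem 4]{li}, which has the same conclusion. The hypotheses of that theorem include $\beta\geq1+d_{max}/\gamma$ and
\begin{equation}
\mu\geq\frac{2e^{\beta+1}K(d_{max}+\gamma)}{\sigma},\qquad m\geq\frac{16e^{\beta+1}(2-\epsilon)K}{3\sigma^2}\log\frac{n}{\log(1+\delta/3)}.
\end{equation}
These give~(\ref{eq:noisy_conditions}), because $\beta>1$, $2e^2>3e$, and $16(2-\epsilon)/3>8$.
\end{remark}

\section{Conclusion}
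We gave a short proof that the graph total variation decoder of Li et al. is exact under Bernoulli pooling. In the noiseless setting, the constraints determine the signal on the infected set and its neighbors, so neither the weight $\gamma$ nor integrality plays a role. In the noisy setting, thresholding leaves only subsets of the infected set to consider. Neither proof uses the clustering of infections, and both work on events where a decoder that ignores the graph also succeeds. A guarantee that explains the gains observed in the experiments of~\cite{li} would therefore need a different argument.

\appendices
\section{Proof of Theorem~\ref{thm:noiseless}}\label{app:noiseless}
Call a pool a \emph{witness} for $j\in\mathcal{I}$ if it contains $j$ and no other member of $\mathcal{U}$. These are the pools used by DD~\cite{abj}.

\begin{lemma}\label{lemma:certificate}
If $\partial\mathcal{I}\cap\mathcal{U}=\varnothing$ and every $j\in\mathcal{I}$ has a witness, then $x$ is the unique minimizer of~(\ref{eq:decoder}) and of its convex relaxation for every $\gamma>0$.
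\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lemma:certificate}]
The vector $x$ is feasible. Let $z\in[0,1]^n$ be any other feasible vector. The negative pools force $z=0$ outside $\mathcal{U}$, and hence on $\partial\mathcal{I}$. The constraint of a witness for $j$ then reads $z_j\geq1$, so $z=1$ on $\mathcal{I}$. Thus $z\geq x$ and $z\neq x$, which gives $\|z\|_1>\|x\|_1$. Moreover, $\|Bx\|_1$ counts the edges between $\mathcal{I}$ and $\partial\mathcal{I}$, and each of them contributes $1$ to $\|Bz\|_1$. Hence $\|Bz\|_1\geq\|Bx\|_1$. This proves the claim for the relaxation, and also for~(\ref{eq:decoder}), since $\|\cdot\|_0=\|\cdot\|_1$ on binary vectors.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:noiseless}]
A pool is negative and contains a given uninfected sample with probability $p(1-p)^K\geq1/(e(K+1))$. The sample therefore belongs to $\mathcal{U}$ with probability at most $\rho=\exp(-m/(e(K+1)))$. By Markov's inequality, the union bound, and $m\geq\max\{m_1,m_2\}$,
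\begin{equation}\label{eq:first_moment}
\mathbb{P}\left(|\mathcal{R}|>\beta K\right)\leq\frac{(n-K)\rho}{\beta K}\leq\frac{\delta}{3},\qquad
\mathbb{P}\left(\partial\mathcal{I}\cap\mathcal{U}\neq\varnothing\right)\leq Kd_{max}\,\rho\leq\frac{\delta}{3}.
\end{equation}
(These two estimates are also the first step in~\cite{li}.)

Fix $j\in\mathcal{I}$, and let $T$ count the pools whose only infected member is $j$. Then $T\sim\mathrm{Binomial}(m,p(1-p)^{K-1})$. Reveal the columns of $M$ indexed by $\mathcal{I}$, and then the rows of the negative pools. This determines $T$ and $\mathcal{R}$, while the entries of uninfected samples in positive pools remain independent Bernoulli variables with parameter $p$. Each of the $T$ pools is thus a witness for $j$, independently, with probability $(1-p)^{|\mathcal{R}|}$. By~(\ref{eq:basic}), this is at least $e^{-\beta}$ when $|\mathcal{R}|\leq\beta K$. Consequently,
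\begin{equation}\label{eq:witness}
\begin{aligned}
\mathbb{P}\left(|\mathcal{R}|\leq\beta K\text{ and $j$ has no witness}\right)
&\leq\mathbb{E}\left[(1-e^{-\beta})^{T}\right]
=\left(1-e^{-\beta}p(1-p)^{K-1}\right)^m\\
&\leq\exp\left(-\frac{m}{e^{\beta+1}K}\right)\leq\frac{\delta}{3K},
\end{aligned}
\end{equation}
where the second line uses~(\ref{eq:basic}) and $m\geq m_3$. Summing~(\ref{eq:witness}) over $j\in\mathcal{I}$ and adding~(\ref{eq:first_moment}), we see that the hypotheses of Lemma~\ref{lemma:certificate} fail with probability at most $\delta$.
\end{proof}

\section{Proof of Theorem~\ref{thm:noisy}}\label{app:noisy}
The noisy case uses one standard tail bound.

\begin{lemma}[Chernoff's inequality; see~\cite{chunglu}]\label{lemma:chernoff}
If $X\sim\mathrm{Binomial}(m,b)$ with $b>0$, then for every $t>0$,
\begin{equation}
\mathbb{P}\left(X\leq m(b-t)\right)\leq\exp\left(-\frac{mt^2}{2b}\right),\qquad
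\mathbb{P}\left(X\geq m(b+t)\right)\leq\exp\left(-\frac{mt^2}{2(b+t)}\right).
\end{equation}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:noisy}]
Put $\eta=\exp(-m\sigma^2/(8e^2K))$. The condition on $m$ says that $e^{n\eta}-1\leq\delta/3$.

We first bound the probability that $\mathcal{U}_\epsilon\neq\mathcal{I}$. Let $t=p\sigma/(2e)$, and note that $\epsilon+\sigma/2=1/2$. Each $\tilde N_j$ is $\mathrm{Binomial}(m,b_j)$ for some $b_j$. For $j\in\mathcal{I}$, we have $b_j=p\epsilon$, so $\tau=m(b_j+t)$ and $b_j+t\leq p/2$. For $j\notin\mathcal{I}$, we have $b_j=p(\epsilon+\sigma(1-p)^K)$, so~(\ref{eq:basic}) gives $\tau\leq m(b_j-t)$ and $b_j\leq p/2$. In either case, Lemma~\ref{lemma:chernoff} and $p\geq1/(2K)$ show that $j$ is misclassified with probability at most $\exp(-mt^2/p)\leq\eta$. Hence $\mathbb{P}(\mathcal{U}_\epsilon\neq\mathcal{I})\leq n\eta$.

We next count mismatches as in~\cite[Appendix B]{li}, but only for deletions. Fix a non-empty $\mathcal{D}\subseteq\mathcal{I}$, and consider the pools whose infected members form a non-empty subset of $\mathcal{D}$. A pool is of this kind with probability
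\begin{equation}
h\geq|\mathcal{D}|\,p(1-p)^{K-1}\geq\frac{|\mathcal{D}|}{eK}.
\end{equation}
Let $X_{\mathcal{D}}$ and $Y_{\mathcal{D}}$ count the unflipped and flipped pools of this kind. They are binomial with means $m(1-\epsilon)h$ and $m\epsilon h$, which differ by $m\sigma h$. Apply Lemma~\ref{lemma:chernoff} with deviation $\sigma h/3$ to the lower tail of $X_{\mathcal{D}}$ and the upper tail of $Y_{\mathcal{D}}$. Both denominators are at most $2h$, so
\begin{equation}\label{eq:margin}
X_{\mathcal{D}}-Y_{\mathcal{D}}>\frac{m\sigma h}{3}\geq\frac{m\sigma|\mathcal{D}|}{3eK}
\end{equation}
except with probability at most $2\exp(-m\sigma^2h/18)\leq2\eta^{|\mathcal{D}|}$, where we used $18\leq8e$. Thus $\mathcal{U}_\epsilon=\mathcal{I}$ and~(\ref{eq:margin}) holds for all non-empty $\mathcal{D}\subseteq\mathcal{I}$, except with probability at most
\begin{equation}
n\eta+2\left((1+\eta)^K-1\right)\leq3\left(e^{n\eta}-1\right)\leq\delta.
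\end{equation}

On this event, $x$ is feasible, and any other feasible $z$ is the indicator of $\mathcal{I}\setminus\mathcal{D}$ for a non-empty $\mathcal{D}\subseteq\mathcal{I}$. Passing from $x$ to $z$ lowers the sum of the first two terms in~(\ref{eq:decoder_noisy}) by at most $(\gamma+d_{max})|\mathcal{D}|$. It raises the third term by $\mu(X_{\mathcal{D}}-Y_{\mathcal{D}})/m$, which is strictly larger by~(\ref{eq:margin}) and the condition on $\mu$. Hence $x$ is the unique minimizer.
\end{proof}

\end{document}
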